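# Stochastic Subset Selection with Nearly Linearly Many Evaluations, and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box loss on the $k$-subsets of $n$ elements can be relaxed by sampling a subset without replacement and optimizing the sampling weights. For this relaxation, Greenstein et al. (2025) proved that $T$ loss evaluations bring the Bregman stationarity measure down to $O(n^{2.5}/\sqrt T)$. Under the same assumptions, we obtain $\tilde O((n/T)^{2/3})$ for the entropy and log-barrier mirror maps, and $\tilde O(\min\{(n/T)^{1/3},\,n^{5/3}T^{-2/3}\})$ for every mirror map. The number of evaluations needed for a fixed accuracy thus falls from order $n^5$ to nearly linear in $n$. These rates follow from a bound of $\tilde O((nk^2/T)^{1/3})$ on the pairwise and Frank–Wolfe gaps. When the minimum weight is $1/(2n)$ and $k$ lies between a polylogarithm and $n/4$, we prove that this bound is optimal in $n$, $k$ and $T$ simultaneously, up to logarithms, even for exact evaluations.

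## 1 Introduction

This paper studies how many loss evaluations are needed to reach a stationary point of a stochastic relaxation of the *Subset Selection Problem*

$$\min_{C\in\mathcal C^k}\ell(C),\qquad \mathcal C^k:=\{C\subseteq[n]:|C|=k\},\quad 1\le k<n. \tag{P}$$

The loss is accessible only through its values. It is arbitrary apart from known bounds, which we normalize to $0\le\ell\le1$.

Greenstein et al. (2025) draw $k$ elements without replacement according to weights $w$, which gives a distribution $\psi_w$ on $\mathcal C^k$. For a minimum weight $0<c<1/n$, they consider

$$\min_{w\in\mathcal X}\big\{f(w):=\mathbb E_{C\sim\psi_w}[\ell(C)]\big\},\qquad \mathcal X:=\Big\{w\in\mathbb R^n: w_i\ge c,\ \sum_i w_i=1\Big\}. \tag{$P_k^c$}$$

The quantity $\tilde c:=(n-k)c$ controls how well $(P_k^c)$ approximates (P). Their main result for this formulation (Theorem 3.1, stated in full as Theorem 7.1) is that Stochastic Mirror Descent achieves

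$$\mathbb E[\Delta_\lambda(w)]=O\big(k^5\tilde c^{-4}\,n^{2.5}/\sqrt T\big) \tag{1.1}$$

after $T$ evaluations, where $\Delta_\lambda$ is the Bregman stationarity measure.

**Remark 1.1** (scope). Greenstein et al. also analyze a Bernoulli formulation, in which the cardinality is $k$ only in expectation. Our results concern the exact-cardinality formulation.

**Contribution.** Our results are as follows.

- We improve the exponent of each of $n$, $T$, $k$ and $\tilde c$ in (1.1), for the same problem and measure (Theorem 6.1). The $k!$ cost of their gradient estimator also disappears.
- We give a guarantee that does not deteriorate as $c\to0$ (Theorem 6.2).
- We prove a lower bound that matches our Frank–Wolfe gap up to logarithms, for $c=1/(2n)$ and $k$ at least polylogarithmic (Theorem 7.1). Consequently, no bound on $\Delta_\lambda$ with a polynomial prefactor decays faster than $T^{-2/3}$.

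**Related Work.** The bound (1.1) rests on the mirror descent analysis of Zhang and He (2018). Fatkhullin and He (2024) extend that analysis to general mirror maps under bounded variance, with the same $T^{-1/2}$ decay.

Recursive variance reduction is due to Nguyen et al. (2017) and Fang et al. (2018). Hassani et al. (2020) and Zhang et al. (2020) adapt it to decision-dependent distributions by estimating the Hessian at a random point of the last step, a device we borrow. They obtain a Frank–Wolfe gap of order $T^{-1/3}$, so this exponent alone is known. However, their constants involve Euclidean moments of the score and its derivative. For fixed $k$ these are of order $n$ and $n^2$ in $(P_k^c)$, so the resulting evaluation bounds are at least quadratic in $n$. Zhang et al. (2026) use a similar estimator for a with-replacement relaxation of weakly submodular objectives.

Our update is a pairwise Frank–Wolfe step (Lacoste-Julien and Jaggi, 2015). Quantized steps that preserve feasibility appear in Garber and Meshi (2016). Our estimators combine the score function of Williams (1992) with an instance of the add-one-point derivative formula for Poisson processes (see Last, 2014).

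Finally, Arjevani et al. (2023) prove lower bounds for stochastic nonconvex optimization by revealing a chain one noisy link at a time, and Buzaglo and Kornowski (2026) prove one for the Frank–Wolfe gap. These results concern general smooth objectives with gradient oracles, and do not apply to $(P_k^c)$. We use the chain principle, but must encode a long chain in small subsets without creating stationary points. Our encoding resembles the pebbling of Bennett (1989), and we exclude stationary points using the decision tree inequality of O'Donnell et al. (2005).

## 2 Preliminaries

Throughout,

$$\kappa:=k/\tilde c\ge1,\qquad U:=n/\tilde c=\kappa+1/c,\qquad \Lambda:=\ln(nT),\qquad \lambda_0:=1/(6n\kappa^2).$$

Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless parameters are declared fixed, and $\tilde O$ hides powers of $\Lambda$.

A *mirror map* is a differentiable function $\mu$ that is 1-strongly convex on $\mathcal X$ in the Euclidean norm. Greenstein et al. use

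$$\mu_{\rm euc}=\tfrac12\|w\|_2^2,\qquad \mu_{\rm ent}=\sum_i w_i\ln w_i,\qquad \mu_{\rm bar}=-\sum_i\ln w_i.$$

**Definition 2.1** (Bregman stationarity measure). Call $\lambda>0$ *admissible* if $f+\mu/(2\lambda)$ is convex on $\mathcal X$. Let $B_\mu(z,w)=\mu(z)-\mu(w)-\langle\nabla\mu(w),z-w\rangle$, and let $\hat w$ minimize $f+B_\mu(\cdot,w)/\lambda$ over $\mathcal X$. Then

$$\Delta_\lambda(w):=\lambda^{-2}\big(B_\mu(w,\hat w)+B_\mu(\hat w,w)\big).$$

Every $\lambda\le\lambda_0$ is admissible (Corollary 5.1). For $k\le n-2$ this includes the value $\lambda=c^2/(2n(k^2+k-1))$ used in (1.1).

**Definition 2.2** (gaps). The *Frank–Wolfe gap* and the *pairwise gap* are

$$G(w):=\max_{z\in\mathcal X}\langle\nabla f(w),w-z\rangle,\qquad \Gamma(w):=\max_{b:\,w_b>c}\partial_bf(w)-\min_a\partial_af(w).$$

Let $s(w):=|\{i:w_i>c\}|$. Passing from $\Gamma$ to $\Delta_\lambda$ costs a factor of $s(w)$, which can be much smaller than $n$.

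**Lemma 2.1** (relations between the measures). *Let $w\in\mathcal X$ and let $\lambda$ be admissible.*

1. *$G(w)\le\Gamma(w)$, and $\Delta_\lambda(w)\le4s(w)\Gamma(w)^2$ for every mirror map.*
2. *$\Delta_\lambda(w)\le\Gamma(w)^2$ for $\mu_{\rm ent}$ and $\mu_{\rm bar}$.*
3. *If $\lambda\le\lambda_0$, then $G(w)^2\le9M_\mu\Delta_\lambda(w)$, where $M_\mu=1,\ c^{-1},\ c^{-2}$ for $\mu_{\rm euc},\mu_{\rm ent},\mu_{\rm bar}$, respectively.*

## 3 Algorithm

Algorithm 1 divides the free mass $1-nc$ into $m$ equal parts. Each iteration moves one part from a coordinate with a large estimated derivative to a coordinate with a small one. The estimate is rebuilt every $q$ iterations and corrected in between, using the samples of Definition 5.1.

**Algorithm 1: Subset Learner with Pairwise Exchanges**

**Input:** $c$ and a budget $T$.

1. Set $N=\lceil140\,n\Lambda/k\rceil$, $q=\lfloor(T/(288N))^{1/3}\rfloor$ and $w^0=c\mathbf 1+(1-nc)e_1$. If $q=0$, return $w^0$.
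2. Set $\delta=\kappa/q$, $m=\lceil12(1-nc)\kappa q\rceil$ and $\eta=(1-nc)/m$.
3. For $t=0,\dots,96q^2-1$:
   - If $q$ divides $t$, let $g^t$ be the average of $q^2N$ independent gradient samples at $w^t$.
   - Otherwise, let $g^t=g^{t-1}+\eta\bar y$. Here $\bar y$ averages $qN$ independent $(a_{t-1},b_{t-1})$-exchange samples, each taken at its own uniformly random point of the segment $[w^{t-1},w^t]$.
   - Choose $a_t\in\arg\min_a g^t_a$ and $b_t\in\arg\max\{g^t_b:w^t_b>c\}$.
   - If $g^t_{b_t}-g^t_{a_t}\le\delta$, return $w^t$. Otherwise set $w^{t+1}=w^t+\eta(e_{a_t}-e_{b_t})$.
4. Return the last iterate.

**Remark 3.1** (sparsity). Every $w^t_i-c$ is a nonnegative integer multiple of $\eta$. Hence all iterates are feasible and satisfy $s(w^t)\le m$, however many steps are taken.

**Theorem 3.1** (guarantees of Algorithm 1, informal). *For fixed $k$ and $\tilde c$, the following numbers of evaluations suffice for $\mathbb E[\Delta_\lambda]\le\epsilon^2$.*

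| Mirror map | Bound (1.1) | Algorithm 1 |
|---|---|---|
| Entropy, log-barrier | $O(n^5\epsilon^{-4})$ | $\tilde O(n\epsilon^{-3})$ |
| Euclidean, or any other | $O(n^5\epsilon^{-4})$ | $\tilde O(\min\{n\epsilon^{-6},\,n^{2.5}\epsilon^{-3}\})$ |

The algorithm does not depend on $\mu$ or $\lambda$, so one output serves all of these measures. Section 6 gives the precise statement.

## 4 The Distribution over Subsets

For positive weights $w$ and a tuple $\pi=(\pi_1,\dots,\pi_k)$ of distinct elements, let

$$R_l:=\sum_{i\notin\{\pi_1,\dots,\pi_{l-1}\}}w_i,\qquad p_w(\pi):=\prod_{l=1}^k\frac{w_{\pi_l}}{R_l},\qquad \theta:=\sum_{l=1}^k\frac1{R_l}.$$

If $\pi\sim p_w$, then $C=\{\pi_1,\dots,\pi_k\}$ has law $\psi_w$. This extends $f$ to a scale-invariant function on the positive orthant, and all derivatives below refer to that extension. The measures of Section 2 do not depend on the choice of extension. On $\mathcal X$ we have $\tilde c\le R_l\le1$, and so $k\le\theta\le\kappa$.

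We also use the standard description by *exponential clocks*. Let $Z_1,\dots,Z_n$ be independent exponential variables with rates $w_1,\dots,w_n$. The indices of the $k$ smallest, in increasing order of $Z_i$, have law $p_w$. Given $\pi$, the successive waiting times are exponential with rates $R_l$. Thus the $k$th smallest value $\tau$ satisfies $\mathbb E[\tau\mid\pi]=\theta$.

Write $C^-:=C\setminus\{\pi_k\}$. For $a\in[n]$, set $C^a:=C$ if $a\in C$, and $C^a:=C^-\cup\{a\}$ otherwise.

## 5 The Unbiased Estimators

Differentiating twice through the score would bring in two inverse weights, each as large as $1/c$. We avoid one of them by taking the first derivative through the insertion $C\mapsto C^a$.

**Definition 5.1** (samples). Draw $\pi\sim p_w$, and put $\sigma:=\nabla_w\ln p_w(\pi)$ and $h:=\theta\sigma+\nabla_w\theta$. A *gradient sample* is $\ell(C)\sigma$. An *$(a,b)$-exchange sample* is $(\ell(C^a)-\ell(C^b))\,h$.

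These samples cost one and two evaluations, respectively. With prefix sums, each takes $O(n\log n)$ arithmetic operations.

**Lemma 5.1** (unbiasedness). *For positive $w$ and every $a$,*

$$\nabla f(w)=\mathbb E[\ell(C)\sigma],\qquad \partial_af(w)=\mathbb E\big[\theta\,(\ell(C^a)-\ell(C))\big], \tag{5.1}$$

$$\nabla\partial_af(w)=\mathbb E\big[(\ell(C^a)-\ell(C))\,h\big]. \tag{5.2}$$

*In particular, an $(a,b)$-exchange sample has mean $\nabla^2f(w)(e_a-e_b)$.*

**Lemma 5.2** (estimator bounds). *For $w\in\mathcal X$ and every $j$,*

$$|\sigma_j|\le U,\quad \mathbb E\sigma_j^2\le\kappa U,\quad |h_j|\le2\kappa U,\quad \mathbb E|h_j|\le3\kappa^2,\quad \mathbb Eh_j^2\le4\kappa^3U.$$

**Corollary 5.1** (smoothness). *On $\mathcal X$, $|\partial_af|\le\kappa$ and $|\partial_j\partial_af|\le3\kappa^2$. Hence $\|\nabla^2f\|_2\le3n\kappa^2$, and every $\lambda\le\lambda_0$ is admissible.*

## 6 Convergence Results

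**Theorem 6.1** ($(P_k^c)$ rate). *Let $1\le k<n$, $0<c<1/n$, $T\ge1$ and $\varepsilon:=(n\Lambda/(kT))^{1/3}$. Algorithm 1 makes at most $T$ evaluations, and its output $w$ satisfies*

$$\mathbb E[G(w)]\le\sqrt{\mathbb E[\Gamma(w)^2]}=O(\kappa\varepsilon)=O\bigg(\frac1{\tilde c}\Big(\frac{nk^2\Lambda}{T}\Big)^{1/3}\bigg). \tag{6.1}$$

*For every mirror map and every admissible $\lambda$,*

$$\mathbb E[\Delta_\lambda(w)]=O\big(\min\{\kappa^3\varepsilon,\ n\kappa^2\varepsilon^2\}\big). \tag{6.2}$$

*For $\mu_{\rm ent}$ and $\mu_{\rm bar}$, moreover, $\mathbb E[\Delta_\lambda(w)]=O(\kappa^2\varepsilon^2)$.*

For a direct comparison with (1.1), bound the minimum in (6.2) by the geometric mean of its terms. This already gives $O(k^2\tilde c^{-2.5}\,n\sqrt{\Lambda/T})$. The second term of (6.2) decays faster still, as $T^{-2/3}$.

Both (1.1) and (6.1) blow up as $c\to0$, which is the limit in which $(P_k^c)$ recovers (P). In that regime ordinary swap search does better. Let $H_k=\sum_{l\le k}1/l$.

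**Theorem 6.2** (small minimum weight). *Let $c\le1/(2n)$ and $T\ge kn$. A deterministic algorithm with at most $T$ evaluations finds $w\in\mathcal X$ with $s(w)=k$ and*

$$\Gamma(w)\le4k^2H_k\,\frac nT+8k^2H_k^2\,\tilde c.$$

For fixed $k$ and $\tilde c\le n/T$, Lemma 2.1 then gives $\Delta_\lambda(w)=O((n/T)^2)$ for every mirror map. Choosing between the two algorithms according to whether $\tilde c\le(n/T)^{1/6}$ gives $\mathbb E[\Gamma]=\tilde O((n/T)^{1/6})$ for fixed $k$, uniformly in $c\le1/(2n)$.

## 7 Lower Bounds

In this section an algorithm may be randomized and adaptive. It may evaluate $\ell$ exactly on any $k$-subsets and may return any $w\in\mathcal X$.

**Theorem 7.1** (matching lower bound). *There is an absolute constant $A$ with the following property. Let $c=1/(2n)$, $A\Lambda^{10}\le k\le n/4$ and $T\ge n/k$. For every algorithm making at most $T$ evaluations, there is a loss $\ell:\mathcal C^k\to\{0,1\}$ such that*

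$$\mathbb E[G(w)]\ge\frac1{A\Lambda^3}\Big(\frac{nk^2}{T}\Big)^{1/3}.$$

Here $\tilde c\ge3/8$. Together with (6.1), the theorem therefore determines the minimax values of both $G$ and $\Gamma$ up to logarithms throughout this range. Some condition linking $k$ to $T$ is unavoidable, since $\binom nk$ evaluations determine $f$.

**Corollary 7.1** (the exponent $2/3$ is optimal). *Let $\mu\in\{\mu_{\rm euc},\mu_{\rm ent},\mu_{\rm bar}\}$, $\lambda\le\lambda_0$ and $\alpha>2/3$. No algorithm guarantees $\mathbb E[\Delta_\lambda(w)]\le\mathrm{poly}(n,k,1/\tilde c)\,T^{-\alpha}$ for all instances and budgets.*

A simpler argument shows that linear growth in $n$ is also necessary for constant $k$ and arbitrarily small $c$.

**Proposition 7.1** (dependence on $n$). *Let $k\le n/16$, $c\le1/(2n)$ and $T\le n/(4k)$. For every algorithm making at most $T$ evaluations, some loss has $\mathbb E[G(w)]\ge k/16$. For $\mu_{\rm euc}$ and $\lambda\le\lambda_0$, this loss has $\mathbb E[\Delta_\lambda(w)]\ge(k/48)^2$.*

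## 8 Conclusions

For fixed $k$, $\tilde c$ and accuracy, nearly linearly many evaluations suffice to find an approximate stationary point of $(P_k^c)$. In the range of Theorem 7.1, the optimal Frank–Wolfe gap is $(nk^2/T)^{1/3}$ up to logarithms. We have not determined the optimal dependence on $\tilde c$, the optimal dependence on the accuracy for constant $k$, or the optimal joint dependence of $\Delta_\lambda$ on $n$ and $T$.

## A Proofs of Section 2

*Proof of Lemma 2.1.* For $z\in\mathcal X$, the vector $w-z$ sums to zero, and its positive part is supported on $\{i:w_i>c\}$. Therefore

$$\langle\nabla f(w),w-z\rangle\le\tfrac12\Gamma(w)\|w-z\|_1,\qquad \tfrac12\|w-z\|_1\le\min\{1,\sqrt{s(w)}\,\|w-z\|_2\}. \tag{A.1}$$

In particular $G\le\Gamma$.

Put $v=w-\hat w$ and $Q=\langle\nabla\mu(w)-\nabla\mu(\hat w),v\rangle=\lambda^2\Delta_\lambda(w)$. Optimality of $\hat w$ gives

$$\langle\nabla f(\hat w),\hat w-z\rangle\le\lambda^{-1}\langle\nabla\mu(w)-\nabla\mu(\hat w),\hat w-z\rangle\qquad(z\in\mathcal X). \tag{A.2}$$

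Take $z=w$ and use the convexity of $f+\mu/(2\lambda)$ to get

$$Q/\lambda\le\langle\nabla f(\hat w),v\rangle\le\langle\nabla f(w),v\rangle+Q/(2\lambda).$$

By (A.1), $Q/\lambda\le\Gamma(w)\|v\|_1$.

1. Strong convexity gives $\|v\|_2\le\sqrt Q$. Hence $\|v\|_1\le2\sqrt{s(w)Q}$, and the claim follows.

2. Both maps have Hessian at least $\mathrm{diag}(1/x_i)$ at $x\in\mathcal X$, and $\sum_iv_i^2/x_i\ge\|v\|_1^2$ by Cauchy–Schwarz. Integrating along $[\hat w,w]$ gives $\|v\|_1\le\sqrt Q$, which proves the claim.

3. The three maps are separable, with second derivatives in $[0,M_\mu]$ on $\mathcal X$. Thus $\|\nabla\mu(w)-\nabla\mu(\hat w)\|_2^2\le M_\mu Q$, and the right side of (A.2) is at most $\sqrt{2M_\mu\Delta_\lambda(w)}$. Write
$$\langle\nabla f(w),w-z\rangle=\langle\nabla f(\hat w),\hat w-z\rangle+\langle\nabla f(\hat w),v\rangle+\langle\nabla f(w)-\nabla f(\hat w),w-z\rangle.$$
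By Corollary 5.1, the last two terms total at most
$$(\kappa+6\kappa^2)\|v\|_1\le7\kappa^2\sqrt n\,\lambda\sqrt{\Delta_\lambda(w)}\le\sqrt{\Delta_\lambda(w)}.$$
Hence $G(w)\le3\sqrt{M_\mu\Delta_\lambda(w)}$. $\square$

## B Proofs of Section 5

*Proof of Lemma 5.1.* The first identity follows by differentiating $f=\sum_\pi p_w(\pi)\ell(C)$.

Increasing $w_a$ by $x>0$ amounts to replacing $Z_a$ by $\min\{Z_a,Y\}$, where $Y$ is an independent exponential variable with rate $x$. The sampled set becomes $C^a$ if $Y<\tau$, and remains $C$ otherwise. Hence

$$f(w+xe_a)-f(w)=\mathbb E\big[(1-e^{-x\tau})(\ell(C^a)-\ell(C))\big].$$

Divide by $x$ and let $x\downarrow0$. The integrand is dominated by $\tau$, and $\mathbb E[\tau\mid\pi]=\theta$, so the second identity in (5.1) follows.

This identity reads $\partial_af=\sum_\pi p_w(\pi)\,\theta\,(\ell(C^a)-\ell(C))$ on the whole positive orthant. Since $\nabla(p_w\theta)=p_wh$, differentiating it gives (5.2). $\square$

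*Proof of Lemma 5.2 and Corollary 5.1.* Each draw selects $j$ with conditional probability at most $w_j/\tilde c$, so $\mathbb P(j\in C)\le\kappa w_j$. Since $\partial_jR_l\in\{0,1\}$ and $R_l\ge\tilde c$,

$$\sigma_j=\frac{\mathbf 1_{j\in C}}{w_j}-x,\qquad h_j=\frac{\theta\,\mathbf 1_{j\in C}}{w_j}-y,$$

where $0\le x\le\kappa$ and $0\le y=\theta x-\partial_j\theta\le\kappa^2+k/\tilde c^2\le2\kappa^2$.

Each expression is a difference of nonnegative terms. Thus $|\sigma_j|\le\max\{1/c,\kappa\}$ and $|h_j|\le\max\{\kappa/c,2\kappa^2\}$, while

$$\mathbb E\sigma_j^2\le\kappa/c+\kappa^2,\qquad \mathbb E|h_j|\le\kappa^2+2\kappa^2,\qquad \mathbb Eh_j^2\le\kappa^3/c+4\kappa^4.$$

The lemma follows from $U=\kappa+1/c$. The corollary follows from (5.1), (5.2), $\theta\le\kappa$ and $\mathbb E|h_j|\le3\kappa^2$. $\square$

## C Proofs of Section 6

We use the inequality of Freedman (1975). Suppose a sum $W$ of martingale differences has terms bounded by $b$ in absolute value, and total conditional variance at most $V$. Then

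$$\mathbb P(|W|\ge x)\le2\exp\big(-x^2/(2V+2bx/3)\big).$$

*Proof of Theorem 6.1.* We always have $\Gamma\le2\kappa$. If $q=0$, then $\varepsilon=\Omega(1)$ and $s(w)=1$, so all claims follow from Lemma 2.1. Assume $q\ge1$, so that $q=\Theta(1/\varepsilon)$. The number of evaluations is at most

$$96q\cdot q^2N+96q^2\cdot2qN=288q^3N\le T.$$

*Estimation error.* By Lemma 5.1, the correction $\eta\bar y$ has conditional mean $\nabla f(w^t)-\nabla f(w^{t-1})$. Thus $g^t_j-\partial_jf(w^t)$ is a sum of martingale differences, one for each sample drawn at or after the latest rebuild. We set the differences to zero once the algorithm has returned. By Lemma 5.2 and $\eta\le1/(12\kappa q)$:

- The gradient samples give differences bounded by $2U/(q^2N)$, with total variance at most $\kappa U/(q^2N)$.
- The exchange samples give differences bounded by $4\eta\kappa U/(qN)\le U/(3q^2N)$. There are fewer than $q$ corrections, so their total variance is at most $q\cdot4\eta^2\kappa^3U/(qN)\le\kappa U/(36q^2N)$.

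Apply Freedman's inequality with $b=2U/(q^2N)$, $V=2\kappa U/(q^2N)$ and $x=\delta/4$. Since $\kappa/U=k/n$, the error exceeds $\delta/4$ with probability at most

$$2\exp\big(-Nk/(70n)\big)\le2(nT)^{-2}.$$

There are $96q^2n$ pairs $(t,j)$, and $192q^2\le T$. So with probability at least $1-1/(nT)$, every executed iteration satisfies

$$\|g^t-\nabla f(w^t)\|_\infty\le\delta/4. \tag{C.1}$$

*Termination.* Assume (C.1). A move from $b$ to $a$ has $\partial_bf(w^t)-\partial_af(w^t)>\delta/2$. By Lemmas 5.1 and 5.2, the second derivative of $f$ along $e_a-e_b$ is at most $\mathbb E|h_a-h_b|\le6\kappa^2$ on $\mathcal X$. The move therefore decreases $f$ by more than

$$\eta\delta/2-3\kappa^2\eta^2\ge\eta\delta/4.$$

If $m\ge2$, then $\eta\ge1/(24\kappa q)$, and each decrease exceeds $1/(96q^2)$. As $0\le f\le1$, there are fewer than $96q^2$ moves. If $m=1$, then $\mathcal X$ has $\ell_1$-diameter $2\eta$. In that case $f$ varies by at most $2\kappa\eta$, and there are fewer than $8q$ moves.

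In both cases the algorithm returns inside the loop, and (C.1) gives $\Gamma(w)\le3\delta/2$.

*Conclusion.* Allowing for the failure of (C.1),

$$\mathbb E[\Gamma(w)^2]\le\tfrac94\delta^2+\frac{4\kappa^2}{nT}\le\frac{3\kappa^2}{q^2}=O(\kappa^2\varepsilon^2).$$

By Remark 3.1, $s(w)\le\min\{n,13\kappa q\}$ on every run. Parts 1 and 2 of Lemma 2.1 now give all the claims. $\square$

*Proof of Theorem 6.2.* Let $J=\lfloor T/(kn)\rfloor$ and start from any $S\in\mathcal C^k$. In each round, evaluate all $k(n-k)$ single swaps of $S$. Move to one that lowers the loss by more than $1/J$, and stop if there is none. Since $J$ moves are impossible, the search stops within $J$ rounds and uses at most $1+Jk(n-k)\le T$ evaluations.

Return $w=c\mathbf 1+\frac{1-nc}{k}\mathbf 1_S$. At this point $R_l\ge(k-l+1)/(2k)$ for every $\pi$, so $\theta\le\bar\theta:=2kH_k$. The elements outside $S$ have total weight $\tilde c$, so a union bound over the draws gives $\mathbb P(C\ne S)\le\tilde c\,\bar\theta$.

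On the event $C=S$, the difference $\ell(C^a)-\ell(C)$ vanishes for $a\in S$, and is at least $-1/J$ for all $a$. By (5.1),

$$\partial_bf(w)\le\tilde c\,\bar\theta^2\quad(b\in S),\qquad \partial_af(w)\ge-\bar\theta/J-\tilde c\,\bar\theta^2\quad(a\in[n]).$$

Subtract these bounds and use $1/J\le2kn/T$. $\square$

## D Proofs of Section 7

Until the end of the proof of Theorem 7.1, we assume its hypotheses, with $A$ sufficiently large. In particular $\tilde c\ge3/8$, $k\le\theta\le3k$ and $U\le3n$. We write $X+j$ for $X\cup\{j\}$.

### D.1 The construction

Let $L=2^d$ be the least power of two with $L^3\ge5000kT/n$. Let $r$ be the least integer with $4^r\ge40L(T+1)$, and put

$$D:=dr,\qquad u:=1/(rL).$$

Then $32\le L=O((kT/n)^{1/3})$, and both $d$ and $r$ lie between $5$ and $O(\Lambda)$.

Draw *keys* $K_1,\dots,K_{L-1}$ independently and uniformly from $[n]^r$. We write $K_t\subseteq X$ if every entry of $K_t$ lies in $X$.

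Given $X\subseteq[n]$, run the following binary search. Start with $i=0$. For $x=L/2,L/4,\dots,1$, replace $i$ by $i+x$ if $K_{i+x}\subseteq X$. Call the result $i(X)$.

If $i(X)<L-1$, the last failed test involved $K_{i(X)+1}$. Let $\beta(X)\le r-1$ be the length of the longest prefix of that key contained in $X$. If $i(X)=L-1$, then $K_{L-1}\subseteq X$, and we set $\beta(X)=0$. Define

$$\varphi(X):=u\,\big(r\,i(X)+\beta(X)\big)\in[0,1-1/L].$$

For every choice of keys, $\varphi$ has three properties.

- **(a)** It is computed by a decision tree that makes at most $D$ membership tests.
- **(b)** It is nondecreasing under inclusion. Indeed, if the searches for $X\subseteq X'$ ever differ, then at the first difference $X'$ passes and $X$ fails. This gives $i(X')>i(X)$ and $\varphi(X')\ge\varphi(X)+u$. If they never differ, then $\beta(X')\ge\beta(X)$.
- **(c)** For each value $y<1-1/L$ of $\varphi$, there is an element $j$ such that $\varphi(X)=y$ implies $\varphi(X+j)\ge y+u$. Indeed, $y$ determines $i$ and $\beta$, and we take entry $\beta+1$ of $K_{i+1}$. Adding it either changes the search or lengthens the prefix.

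Given the keys, draw the values $\ell(C)\in\{0,1\}$, $C\in\mathcal C^k$, independently with means $\frac34-\frac12\varphi(C)$. They are drawn once, so the algorithm faces an exact oracle for a fixed loss.

### D.2 There are no premature stationary points

Fix the keys and $w\in\mathcal X$. We first show that shallow decision trees can barely distinguish $\psi_w$ from a product distribution.

**Lemma D.1** (comparison). *Let $\zeta=1/(50D)$ and $\omega=u/(500D)$. There is a random set $S\subseteq[n]$ with independent membership indicators and the following property. For $X\in\{C^-,C\}$ and every $F:2^{[n]}\to[-1,1]$ computed by a decision tree of depth at most $2D$,*

$$|\mathbb EF(X)-\mathbb EF(S)|\le\zeta\,\mathbb E|F(S)|+\omega.$$

*Proof.* Using the exponential clocks, let $S_x=\{i:Z_i\le x\}$ and

$$\nu(x)=\mathbb E|S_x|=\sum_i(1-e^{-xw_i}).$$

Choose $x_0$ with $\nu(x_0)=k$. Put $\xi=1/(4000D^2)$, $S=S_{x_0}$ and $S_\pm=S_{(1\pm\xi)x_0}$.

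Since $\nu(x)\le x$, we have $x_0\ge k$. On $[0,2x_0]$, concavity gives $\nu\le2k\le n/2$, and hence $\nu'\ge c(n-\nu)\ge1/4$. Therefore

$$\mathbb E|S_-|\le k-\xi k/4,\qquad \mathbb E|S_+|\ge k+\xi k/4,$$

and both variances are at most $2k$. By Bernstein's inequality, $|S_-|<k\le|S_+|$ except with probability $2e^{-\xi^2k/80}$. This is at most $e^{-15D}$, because $D=O(\Lambda^2)$ and $k\ge A\Lambda^{10}$. Outside the exceptional event,

$$S_-\subseteq C^-\subseteq C\subseteq S_+. \tag{D.1}$$

A leaf of the tree is an event $\mathcal E=\{X:P_1\subseteq X,\ P_0\cap X=\emptyset\}$, with $P_0,P_1$ disjoint and $|P_1|\le2D$. Under (D.1), the event $X\in\mathcal E$ contains $\{P_1\subseteq S_-,\ P_0\cap S_+=\emptyset\}$ and is contained in $\{P_1\subseteq S_+,\ P_0\cap S_-=\emptyset\}$.

Let $y=x_0\sum_{i\in P_0}w_i$ and $p=\mathbb P(S\in\mathcal E)\le e^{-y}$. Independence of the clocks and concavity of $x\mapsto1-e^{-x}$ give

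$$(1-\xi)^{2D}e^{-\xi y}p-e^{-15D}\le\mathbb P(X\in\mathcal E)\le(1+\xi)^{2D}e^{\xi y}p+e^{-15D}.$$

If $y\le16D$, then $\xi(2D+y)\le\zeta/4$, so both multipliers of $p$ lie in $[1-\zeta,1+\zeta]$. If $y>16D$, then both $p$ and $(1+\xi)^{2D}e^{\xi y}p$ are at most $e^{-15D}$. In either case,

$$|\mathbb P(X\in\mathcal E)-p|\le\zeta p+2e^{-15D}.$$

Multiply by the value of $|F|$ at the leaf and sum over the at most $4^D$ leaves. Since $1/u=r2^d\le2^D$, we have $2\cdot4^De^{-15D}\le\omega$. $\square$

We need the following case of Theorem 3.1 of O'Donnell et al. (2005). Let $S$ have independent membership indicators, and let $S'$ be an independent copy. Let $S^{(j)}$ be $S$ with its $j$th indicator resampled. If a real function $\varphi$ has a decision tree of depth at most $D$, then

$$\mathbb E|\varphi(S)-\varphi(S')|\le D\max_j\mathbb E|\varphi(S)-\varphi(S^{(j)})|. \tag{D.2}$$

**Lemma D.2** (a direction of progress). *Let $\Phi(w)=\mathbb E_{C\sim\psi_w}\varphi(C)$. If $\mathbb P_{C\sim\psi_w}(K_{L-1}\subseteq C)\le1/2$, then*

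$$\max_{z\in\mathcal X}\langle\nabla\Phi(w),z-w\rangle\ge\frac{ku}{64D}.$$

*Proof.* Take $S$ from Lemma D.1. Let $I=\max_j\mathbb E[\varphi(S+j)-\varphi(S)]$, attained at $j^*$, and let $V=\mathbb E|\varphi(S)-\varphi(S')|$. By (b) and independence,

$$\mathbb E|\varphi(S)-\varphi(S^{(j)})|=2\,\mathbb P(j\in S)\,\mathbb E[\varphi(S+j)-\varphi(S)]\le2I.$$

Hence (a) and (D.2) give $V\le2DI$.

We next bound $I$ from below. Lemma D.1, applied to the indicator of $i(X)=L-1$, shows that $\varphi(S)=1-1/L$ with probability at most $(1/2+\omega)/(1-\zeta)\le3/4$. So if some value of $\varphi(S)$ has probability above $3/4$, property (c) applies to it and gives $I\ge3u/4$. Otherwise $\mathbb P(\varphi(S)\ne\varphi(S'))\ge1/4$, and $V\ge u/4$. In both cases,

$$I\ge u/(8D).$$

Now apply Lemma D.1 to $X\mapsto\varphi(X+j^*)-\varphi(X)$ and to $\varphi-\mathbb E\varphi(S)$. Since $\mathbb E|\varphi(S)-\mathbb E\varphi(S)|\le V$, we obtain

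$$\mathbb E[\varphi(C^-+j^*)-\varphi(C^-)]\ge(1-\zeta)I-\omega,$$

$$J:=\mathbb E[\varphi(C)-\varphi(C^-)]\le2\zeta V+2\omega\le4\zeta DI+2\omega.$$

The first quantity is the gain from inserting $j^*$, and the second is the cost of ejecting the last draw. Because $C^j\supseteq C^-+j$, formula (5.1), property (b) and $k\le\theta\le3k$ give, for every $j$,

$$\partial_j\Phi(w)\ge k\,\mathbb E[\varphi(C^-+j)-\varphi(C^-)]-3kJ\ge-3kJ.$$

Scale invariance gives $\langle\nabla\Phi(w),w\rangle=0$. For $z=c\mathbf 1+\frac12e_{j^*}\in\mathcal X$, it follows that

$$\langle\nabla\Phi(w),z-w\rangle\ge\frac k2\big((1-\zeta)I-\omega\big)-3kJ\ge\frac{kI}{4}-7k\omega\ge\frac{ku}{64D}.\qquad\square$$

### D.3 The last key is hard to find

**Lemma D.3.** *Run any algorithm with at most $T$ evaluations on the random loss. With probability at least $3/4$, its output $w$ satisfies $\mathbb P_{C\sim\psi_w}(K_{L-1}\subseteq C)\le1/2$.*

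*Proof.* We may assume that no query is repeated. Given the keys, each answer is then a fresh Bernoulli variable. Append one unanswered query drawn from $\psi_w$. By Markov's inequality, it suffices to show that this query contains $K_{L-1}$ with probability at most $1/8$.

*An auxiliary oracle.* Maintain a *level* $t$, initially $0$. On a query $C$, increase $t$ by one for as long as $t<L-1$ and $K_{t+1}\subseteq C$. Then answer with mean $\frac34-\frac12\varphi_t(C)$. Here $\varphi_t$ is defined like $\varphi$, except that the search treats every test of a key with index above $t$ as failed. Thus $\varphi_t$ depends only on keys with index at most $t+1$.

Call a query submitted at level $t$ a *jump* if it contains some $K_{t'}$ with $t'\ge t+2$. As long as the level is at most $t'-2$, the interaction has not inspected $K_{t'}$. A fixed $k$-set contains a random key with probability $(k/n)^r\le4^{-r}$. Hence a jump occurs with probability at most $(T+1)L4^{-r}\le1/40$.

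In the absence of jumps, $\varphi_t(C)=\varphi(C)$ at every query, so the two oracles can be coupled to agree. Also, a query containing $K_{L-1}$ then brings the level to $L-1$. It remains to show that the auxiliary interaction reaches level $L-1$ with probability at most $1/10$.

*One level.* Let $M=\lfloor2T/(L-1)\rfloor\le4T/L$. Call level $t\le L-2$ *short* if it is reached and then left after at most $M$ answers.

Condition on the algorithm's random seed, on $K_1,\dots,K_t$, and on the history at the moment level $t$ is reached. The key $K_{t+1}$ is still uniform. Consider two continuations for up to $M$ answers, with the level frozen at $t$:

- Under $\mathbb P_1$, the answers use $\varphi_t$.
- Under $\mathbb P_0$, they use $\varphi_t$ with $\beta$ replaced by $0$ whenever the search returns $t$.

Let $\mathcal H$ be the event that one of the first $M+1$ queries of the continuation, counting any pending query, contains $K_{t+1}$. The auxiliary oracle agrees with $\mathbb P_1$ until this happens. So level $t$ is short with conditional probability $\mathbb P_1(\mathcal H)$.

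Under $\mathbb P_0$ the queries are independent of $K_{t+1}$, and hence $\mathbb P_0(\mathcal H)\le(M+1)4^{-r}\le1/40$.

The two answer means lie in $[1/4,3/4]$ and differ by at most $1/(2L)$. They differ only if the query contains the first entry of $K_{t+1}$, which has $\mathbb P_0$-probability $k/n$. For Bernoulli laws, $\mathrm{KL}(p\,\|\,p')\le(p-p')^2/(p'(1-p'))$. The chain rule for the joint law of the key and the answers therefore gives

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le M\cdot\frac kn\cdot\frac4{3L^2}\le\frac{16kT}{3nL^3}\le\frac1{800}.$$

By Pinsker's inequality, $\mathbb P_1(\mathcal H)\le1/40+1/40=1/20$.

*All levels.* The expected number of short levels is at most $(L-1)/20$. Reaching level $L-1$ with at most $T$ answers requires at least $(L-1)/2$ short levels. By Markov's inequality, this has probability at most $1/10$. $\square$

### D.4 Completing the proofs

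*Proof of Theorem 7.1.* Write

$$f=\tfrac34-\tfrac12\Phi+\mathcal N,\qquad \mathcal N(w)=\sum_C\psi_w(C)\chi_C,\qquad \chi_C=\ell(C)-\tfrac34+\tfrac12\varphi(C).$$

Given the keys, the $\chi_C$ are independent, centered and bounded by $1$ in absolute value.

Fix $C$ and $w\in\mathcal X$. As long as all draws have fallen in $C$, the next one falls outside $C$ with probability at least $\tilde c\ge3/8$. Hence $\psi_w(C)\le\bar p:=(5/8)^k$. Lemma 5.2 also gives $|\partial_j\psi_w(C)|\le3n\,\psi_w(C)$.

Condition on the keys, the algorithm's seed and its transcript. This fixes the output $w$. The queried sets contribute at most $3nT\bar p$ to $|\partial_j\mathcal N(w)|$. The remaining terms are still independent and centered, with total variance at most $9n^2\bar p$. Summing over $j$ and using $k\ge A\Lambda^{10}$,

$$\mathbb E\|\nabla\mathcal N(w)\|_\infty\le6n^2T\sqrt{\bar p}\le\frac{ku}{1000D}.$$

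Since $\|z-w\|_1\le2$ on $\mathcal X$,

$$G(w)\ge\tfrac12\max_{z\in\mathcal X}\langle\nabla\Phi(w),z-w\rangle-2\|\nabla\mathcal N(w)\|_\infty.$$

The maximum is always nonnegative. Lemmas D.2 and D.3 therefore yield

$$\mathbb E[G(w)]\ge\frac34\cdot\frac{ku}{128D}-\frac{ku}{500D}\ge\frac{k}{300\,d\,r^2L}=\Omega\bigg(\Lambda^{-3}\Big(\frac{nk^2}{T}\Big)^{1/3}\bigg).$$

This is an average over losses, so some fixed loss satisfies the same bound. $\square$

*Proof of Corollary 7.1.* Let $n\to\infty$ through multiples of $4$, and take $k=n/4$, $c=1/(2n)$ and $T=\lfloor\exp(n^{1/11})\rfloor$. Theorem 7.1 applies for large $n$. By part 3 of Lemma 2.1 and Jensen's inequality, some loss has

$$\mathbb E[\Delta_\lambda(w)]\ge\frac{(\mathbb E[G(w)])^2}{36n^2}\ge n^{-O(1)}\,T^{-2/3}.$$

This contradicts the proposed guarantee, because $T^{\alpha-2/3}$ outgrows every polynomial in $n$. $\square$

*Proof of Proposition 7.1.* Let $\ell(C)=\mathbf 1_{j\notin C}$, where $j$ is uniform in $[n]$. Fix the algorithm's seed, and let $w$ be its output when every answer is $1$.

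The queries of this run cover at most $n/4$ elements. The inclusion probabilities under $\psi_w$ sum to $k\le n/16$, so at most $n/4$ of them exceed $1/4$. With probability at least $1/2$, the element $j$ belongs to neither group. In that case the algorithm does return $w$, and $w_j\le\mathbb P(j\in C)\le1/4$.

By (5.1), we then have $\partial_jf(w)\le-3k/4$, and $\partial_af(w)\ge0$ for $a\ne j$. The point $z=c\mathbf 1+(1-nc)e_j$ has $z_j\ge1/2$, and $z_a\le w_a$ for $a\ne j$. Hence $G(w)\ge\frac14\cdot\frac{3k}4\ge k/8$.

Averaging gives a fixed $j$ with $\mathbb E[G(w)]\ge k/16$. Part 3 of Lemma 2.1 and Jensen's inequality give the bound on $\Delta_\lambda$. $\square$
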